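\documentclass[letterpaper]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Lift}{\mathsf{Lift}}
\newcommand{\Read}{\mathsf{Read}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}

\title{One-Layer Generators with Even Activations\\ Are Hard to Discriminate and to Learn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-layer networks $z\mapsto\phi(Az)$ are the standard example of nonlinear generators that Wasserstein GANs provably learn. We show that they are intractable for every non-constant even activation, such as $|t|$ or $t^2$, already with unit-norm rows and no biases. Assuming that learning with errors is hard, there are two explicit one-layer generators on $\R^d$, at Wasserstein distance $d^{0.49}$, that no polynomial-size discriminator tells apart. Assuming that noisy XOR is hard, no polynomial-time learner outputs any sampler within that distance of the target. For statistical query learners this holds unconditionally. Among polynomial and piecewise linear activations, evenness is the only obstruction: in all other cases a quadratic discriminator on finitely many scalar features controls the Wasserstein distance, and learning takes polynomial time.
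\end{abstract}

\section{Introduction}
Generative adversarial networks \cite{gan}, and Wasserstein GANs (WGANs) \cite{wgan} in particular, train a generator against a discriminator that tries to separate generated samples from real ones. A guarantee for this method needs a small discriminator that detects every wrong generator. It also needs an efficient way to find the right generator.

Lei, Lee, Dimakis and Daskalakis \cite{lldd} supplied both for one-layer generators $x=\phi(Az)$ with Gaussian $z$, using a quadratic discriminator and stochastic gradient descent-ascent. Their main theorem requires $\phi$ to be odd up to a constant, and their landscape analysis also covers leaky ReLU. Other positive results for one layer appear in \cite{wds,klt}, whereas the lower bounds in \cite{cllm,cll} use hidden layers. This suggests that intractability begins with the second layer, and that the condition on $\phi$ would disappear with a better discriminator. We therefore ask:
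\begin{center}
\emph{For which activations do one-layer generators admit an efficient discriminator,\\ and for which can they be learned in polynomial time?}
\end{center}

Both answers depend on whether $\phi(-t)=\phi(t)$. An even activation erases the sign of each neuron. The signs of $AA^\top$ still affect the distribution through their products around cycles, and we show that these products can hide cryptographic problems.

{\bf Our contributions.} Any two generators with unit rows are within Wasserstein distance $O(\sqrt d)$. Fix any $\alpha\in(0,1/2)$. Under a mild regularity condition on $\phi$, we prove the following.
\begin{enumerate}
\item For every non-constant even $\phi$, two explicit one-layer generators are $d^{1/2-\alpha}$ apart and, assuming learning with errors (LWE), indistinguishable to all polynomial-size discriminators (Theorem~\ref{thm:disc}).
\item For every such $\phi$, learning to error $d^{1/2-\alpha}$ is hard, whatever architecture the learner uses. This is unconditional for statistical queries, and holds for all algorithms assuming that noisy XOR is hard (Theorem~\ref{thm:learn}).
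\item If $\phi$ is polynomial, piecewise linear, or monotone and Lipschitz, and is not even, then pairwise statistics control the Wasserstein distance and give a polynomial-time learner (Theorem~\ref{thm:easy}).
\end{enumerate}
Together these classify all polynomial and piecewise linear activations (Corollary~\ref{cor:dich}). For example, $\max(t,at)$ is learnable for each fixed $a\in(-1,1]$ and is hard at $a=-1$.

\section{Related Work}
\subsection{Optimization viewpoint}
Gradient methods have been analyzed for linear generators \cite{feizi}, for one-layer generators \cite{lldd,klt}, and for structured hierarchical generators \cite{al}. Theorem~\ref{thm:disc} shows that for even activations the difficulty lies in the objective itself. A wrong generator is almost globally optimal against every efficient discriminator.

\subsection{Statistical viewpoint}
Bai, Ma and Risteski \cite{bmr} design discriminators whose metric is comparable to the Wasserstein distance on a given generator class. Our results determine when an efficient design of this kind exists for one layer. Algorithms outside the GAN framework are known for one-layer ReLU generators \cite{wds} and smoothed polynomial generators \cite{cllz}.

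Recovering signs from products around cycles is familiar from determinantal point processes \cite{ubmr}. For folded normal vectors, Abas \cite{abas} proves identifiability from second and third moments under a condition on the correlation graph. Our warm-up example uses this known cycle mechanism. That example is easy to decode, and our main work is to make the cycles computationally inaccessible.

\subsection{Computational viewpoint}
Hardness of learning a sampler goes back to Kearns et al.\ \cite{kearns94}; see \cite{rv} for a recent result on Ising models. Two papers are closest to ours.

Chen, Li, Li and Meka \cite{cllm} use local pseudorandom generators to build constant-depth networks that fool all efficient discriminators while being far from the target. In Theorem~\ref{thm:disc}, the generator and the target are both one-layer networks of the same architecture.

Chen, Li and Li \cite{cll} prove a quasi-polynomial statistical query lower bound for generators with $O(\log d/\log\log d)$ hidden ReLUs per output and polynomially large weights. Theorem~\ref{thm:learn} needs one unit-norm neuron per output, which for $\phi=|\cdot|$ is a sum of two ReLUs. At a tolerance of the same form, it gives $2^{d^c}$ queries, and it conditionally covers all algorithms. With $\phi(t)=t^2$ it also shows that the quadratic generators of \cite{cllz} are hard in the worst case, already at rank one.

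We borrow several tools. These are the lossy mode of LWE \cite{pw,gkpv}, amplification by XOR \cite{yao}, the Fourier argument for statistical query hardness of parities \cite{kearns98,blum}, and Gaussian interpolation \cite{slepian}. Our switch is a tree that transmits strong signals and damps weak ones, in the spirit of robust reconstruction \cite{jm}.

\section{Preliminaries}
\textbf{Notation.} Let $\Acal_d$ be the set of $d\times d$ matrices with unit rows, as in Problem~1 of \cite{lldd}. For $A\in\Acal_d$, let $P_A$ be the law of $\phi(Az)$, where $z\sim N(0,I_d)$ and $\phi$ acts coordinatewise. Since $P_A$ depends only on $AA^\top$, any $d$ jointly Gaussian standard variables define such a generator. We write $W_1$ for the Euclidean Wasserstein distance, $\TV$ for total variation distance, and $|Y|$ for the coordinatewise absolute value. Constants $C,c$ do not depend on the dimension, and the size parameter $n$ is always sufficiently large.

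Throughout, $\phi$ is fixed and \emph{admissible}: it is non-constant, computable in polynomial time, and satisfies
\[
|\phi(t)-\phi(t')|\le C(1+|t|+|t'|)^C|t-t'|.
\]
Algorithms and circuits read real numbers after randomized rounding to polynomially many bits. Running our reductions at a higher polynomial precision changes their output laws by exponentially small amounts, which we ignore.

A \emph{learner with error $\epsilon$} receives samples from an unknown $P_A$. With probability at least $2/3$, it outputs a sampling circuit whose law $Q$ satisfies $W_1(Q,P_A)\le\epsilon$. A \emph{statistical query learner with tolerance $\tau$} instead submits functions $F:\R^d\to[-1,1]$ and receives $\E_{P_A}F$ up to an adversarial error $\tau$. Its computation is unrestricted, and it may output any distribution.

\subsection{Motivation and Discussion}
Lei et al.\ ask a discriminator class to separate generators, to generalize, and to be trainable. If computation is free, the first two goals are easy to meet. The family $\{P_A\}$ has an $\epsilon$-net in $W_1$ of size $\exp(O(d^2\log(d/\epsilon)))$. One can take an optimal Lipschitz discriminator for each pair in the net and estimate all their means by median-of-means. Polynomially many samples therefore suffice for every admissible $\phi$, and the obstacles below are computational. We use two standard assumptions.

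\begin{assumption}[LWE with polynomial modulus \cite{regev}]\label{as:lwe}
Fix $C\ge2$ and let $p$ be the least prime above $n^C$. Let $U\in\Z_p^{n\times n^2}$ and $v\in\Z_p^n$ be uniform, and let $e$ have independent rounded $N(0,n)$ entries. Polynomial-size circuits distinguish $(U,v^\top U+e^\top\bmod p)$ from uniform with advantage only $n^{-\omega(1)}$.
\end{assumption}

A \emph{noisy $k$-XOR equation of bias $\beta$} for a sign vector $s$ consists of a uniformly random set of $k$ coordinates and a label. The label is the product of those coordinates of $s$, times an independent sign of mean $\beta$.

\begin{assumption}[Noisy XOR, or sparse LPN; cf.\ \cite{alek,abw,fpv}]\label{as:xor}
There is $\beta_0\in(0,1)$ such that for every $C$ there is $k\ge3$ with the following property. No polynomial-time algorithm recovers a uniform $s\in\{\pm1\}^{kN}$, up to sign, from $N^C$ equations of bias $\beta_0$ with probability at least $1/2$ for all large $N$.
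\end{assumption}
Known polynomial-time algorithms need about $N^{k/2}$ equations.

\section{Warm-up: Hiding a Sign from Polynomial Discriminators}\label{sec:warm}
We first take $\phi=|\cdot|$ and allow rows of any norm. The identity
\begin{equation}\label{eq:min}
\big||a+b|-|a-b|\big|=2\min(|a|,|b|)
\end{equation}
gives a \emph{sign test}. Suppose that $a$, $|b|$ and $|a+b|$ are each known within $\zeta$, and that $\min(|a|,|b|)>3\zeta$. Then we find $\sgn b$ by checking which of the two candidates $\big|a\pm|b|\big|$ is closer to the observed $|a+b|$.

Let $q_1,\dots,q_k$ be independent standard Gaussians, where $k\ge3$, and let $s=\pm1$. Output every $|q_i|$, together with the edges of a ring:
\[
|q_1+q_2|,\quad\dots,\quad|q_{k-1}+q_k|,\quad|q_k+sq_1|.
\]
With indices taken cyclically, edge $i$ equals $\big||q_i|+t_i|q_{i+1}|\big|$ for a sign $t_i$. The vector $t$ is independent of the $|q_i|$ and is uniform subject to $\prod_it_i=s$. Any $k-1$ of its entries are uniform, so no polynomial of degree below $k$ has a mean that depends on $s$. Yet the two laws are mutually singular, because the sign test reads $s$ from one sample.

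The same test is an efficient discriminator for this example. To defeat all discriminators, we will replace parts of the ring by gadgets built from hubs.

\textbf{Hubs.} A \emph{hub} of dimension $r$ has independent standard Gaussians $q,w_1,\dots,w_r$. It outputs $|q|$, all $|w_l|$, and all $|q+w_l|$. Its \emph{sign} is $\sgn q$, and its \emph{visible vector} is $\bar w=(\sgn q)w$. The variables $\sgn q$, $|q|$ and $\bar w\sim N(0,I_r)$ are independent, and the outputs are functions of $(|q|,\bar w)$. Conversely, suppose the outputs are known within $\zeta$ and $|q|,|w_l|>3\zeta$ for all $l$. Then the sign test recovers each entry of $\bar w$ within $\zeta$.

The next lemma transfers such constructions to any even activation with unit rows. Proofs of all lemmas and theorems are in the appendix.

\begin{lemma}\label{lem:transfer}
Let $\phi$ be even, $\alpha\in(0,1/2)$ and $C_0\in\mathbb N$. There is an integer $C_1$ such that the following holds for $d\ge n^{C_1}$, $D\le n^{C_0}$ and $v\in[1,n^{C_0}]^D$. Each centered Gaussian vector $Y\in\R^D$ with standard deviations $v$ has an explicit matrix $A(Y)\in\Acal_d$. There are also $\mathrm{poly}(d)$-time maps $\Lift$ (randomized) and $\Read$, which depend on the law of $Y$ only through $v$, such that:
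\begin{enumerate}
\item[(a)] $\Lift(|Y|)$ has law $P_{A(Y)}$.
\item[(b)] If $W_1(Q,P_{A(Y)})\le d^{1/2-\alpha}$, then $\hat x\sim Q$ can be coupled with $Y$ so that $\big\|\Read(\hat x)-|Y|\big\|_\infty\le n^{-C_0}$ with probability at least $1-n^{-3}$.
\end{enumerate}
\end{lemma}

\section{Hiding a Sign from Every Efficient Discriminator}\label{sec:disc}
\begin{theorem}\label{thm:disc}
Let $\phi$ be even and $\alpha\in(0,1/2)$. For all large $d$ there are explicit $A_+,A_-\in\Acal_d$ with
\[
W_1(P_{A_+},P_{A_-})>d^{1/2-\alpha},\qquad \TV(P_{A_+},P_{A_-})=1-o(1).
\]
Under Assumption~\ref{as:lwe}, every family of polynomial-size circuits $F_d:\R^d\to[-1,1]$ satisfies
\[
\big|\E_{P_{A_+}}F_d-\E_{P_{A_-}}F_d\big|\le d^{-\omega(1)}.
\]
\end{theorem}
The discriminator may depend arbitrarily on both weight matrices. After centering, clipping and rescaling, the theorem covers ReLU discriminators of polynomial size, bit complexity and Lipschitz constant. So when the target is $P_{A_+}$, the population WGAN loss is negligible at $A_-$.

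\textbf{Construction.} Set
\[
m=n^2,\qquad r=\Big\lfloor\frac{m}{100\log_2m}\Big\rfloor,\qquad\delta=m^{-202}.
\]
A \emph{link} consists of $m$ independent hubs $(q_j,w_j)$ with $w_j\in\R^r$, and the $r$ further outputs $|u|$, where
\[
u=\sum_{j=1}^mw_j+\delta g=\bar W\sigma+\delta g,\qquad g\sim N(0,I_r).
\]
Here the columns of $\bar W$ are the visible vectors and $\sigma$ lists the signs of the hubs. The \emph{bit} of the link is $\sigma_1\sigma_2$. We join $n$ independent links into a ring by the outputs
\[
\big|q_2^{(i)}+q_1^{(i+1)}\big|\quad(i<n),\qquad\big|q_2^{(n)}+sq_1^{(1)}\big|.
\]
Write the full list of outputs as $|Y_s|$, and put $A_s=A(Y_s)$.

The proof has three steps.
\begin{enumerate}
\item Each link displays a noisy vector subset-sum instance that determines $\pm\sigma$. One sample therefore determines $s$, even after a small perturbation.
\item Under LWE, $\bar W$ is indistinguishable from a matrix for which $u$ carries few bits of information about $\sigma$. With that matrix, the bit of each link is partly hidden.
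\item A sample depends on $s$ only through $s$ times the product of all $n$ bits, and this product is exponentially well hidden.
\end{enumerate}

\section{Hardness of Learning the Joint Distribution}\label{sec:learn}
Theorem~\ref{thm:disc} does not exclude a learner that produces fresh samples without ever knowing $s$. Our second result does.

\begin{theorem}\label{thm:learn}
Let $\phi$ be even and $\alpha\in(0,1/2)$. Consider learning $\{P_A:A\in\Acal_d\}$ with error $d^{1/2-\alpha}$.
\begin{enumerate}
\item[(a)] There is $c>0$ such that, for large $d$, every statistical query learner with tolerance at least $d^{-c\log d/\log\log d}$ makes at least $2^{d^c}$ queries.
\item[(b)] Under Assumption~\ref{as:xor}, there is no polynomial-time learner.
\end{enumerate}
\end{theorem}
Part (b) applies in particular to stochastic gradient descent-ascent, run for polynomially many steps on generators and discriminators of any polynomial size.

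We use a ring of $k$ hubs with $N$ parallel routes between consecutive hubs, where $2\le k,N\le n$. Each route carries a secret sign. In each sample, one random route per stage can be read, so the sample reveals one parity of the secret. The difficulty is that two parallel routes form a short cycle. An inverse polynomial signal from that cycle would reveal their relative sign. We therefore need a switch whose leakage in the off state is smaller than every inverse polynomial.

\subsection{A Switch Made of Magnitudes}
In this section and in Appendix~\ref{app:learn}, set $m=\lceil54\ln n\rceil$, $M=n^{10}$ and $\delta=n^{-9}$. Let $H$ be the largest integer with $(m+1)^H\le n$, so that $H=\Theta(\log n/\log\log n)$. For $j\in[N]$, define the double sector
\[
S_j=\{t(\cos\vartheta,\sin\vartheta):t\ne0,\ \pi(j-1)/N<\vartheta<\pi j/N\}.
\]
Take $M$ lines through the origin with equally spaced angles in $[\pi j/N,\ \pi+\pi(j-1)/N]$, endpoints included. Let $\nu_1,\dots,\nu_M$ be their unit normals.

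The \emph{switch for $S_j$ with control $w\in\R^2$} is a complete $(m+1)$-ary tree of \emph{gates}, with heights $0,\dots,H$. Each gate of height $0$ has $M$ further children, called \emph{leaves}. The $l$-th of these has value $n^7\langle\nu_l,w\rangle+g$, with a fresh standard Gaussian $g$. The value $y_v$ of a gate $v$ is a fresh standard Gaussian.

The switch outputs the magnitude of the value of every node. For every gate $v$ it also outputs
\[
\big|Z_v+n^{-2}y_v+\delta g_v\big|,
\]
where $Z_v$ is the sum of the values of its children and $g_v$ is fresh standard Gaussian noise.

If the signs of all children are known, this output reveals the sign of $y_v$. If $m$ of them are unknown, their subset sums act like continuous noise and mask it.

\begin{lemma}\label{lem:switch}
Fix $w$. Let $O$ be the outputs of the switch and $y$ the value of its root.
\begin{enumerate}
\item[(a)] The law of $(O,y)$ under control $-w$ is the law of $(O,-y)$ under control $w$.
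\item[(b)] (Off.) If $w\notin S_j$ and $\|w\|\le n$, then $\TV\big((O,y),(O,-y)\big)\le n^{-H/2}$.
\item[(c)] (On.) Let $w\in S_j$ have distance at least $n^{-5}$ from its boundary. With probability at least $1-5n^{-4}$, we have $|y|\ge n^{-5}$, and a polynomial-time algorithm finds $\sgn y$ from any entrywise $n^{-19}$-approximation of $(w,O)$.
\end{enumerate}
\end{lemma}

\subsection{Embedding Noisy Parities}
Let $s\in\{\pm1\}^{k\times N}$, and put $\chi_s(a)=\prod_is_{i,a_i}$ for $a\in[N]^k$. Let $X_{s,\beta}$ be the law of $(a,e\chi_s(a))$, where $a$ is uniform and $e$ is an independent sign of mean $\beta$.

Take $k$ independent hubs $(q_i,w_i)$ of dimension two. Add the output $|q_{k+1}|$, where $q_{k+1}=q_1/n+\sqrt{1-n^{-2}}\,g$ with a fresh standard Gaussian $g$. This weak correlation closes the ring and supplies the label noise. For each $i\in[k]$ and $j\in[N]$, add a switch for $S_j$ with control $w_i$ and root value $y_{ij}$, together with the output
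\[
|y_{ij}+s_{ij}q_{i+1}|.
\]
The outputs are the magnitudes of a centered Gaussian vector $Y_s$ with at most $n^{14}$ coordinates. Its standard deviations lie in $[1,n^{18}]$ and do not depend on $s$. Apply Lemma~\ref{lem:transfer} with $C_0=19$ and write $P_s=P_{A(Y_s)}$. The exponent $C_1$ does not depend on $k$.

\begin{lemma}\label{lem:embed}
Fix $\beta_0\in(0,1)$, and let $\beta_n=\frac2\pi\arcsin\frac1n\ge\frac1{2n}$. There are polynomial-time maps $\Enc$ (randomized) and $\Dec$, independent of $s$, such that:
\begin{enumerate}
\item[(a)] $\TV(\Enc(X_{s,\beta_0}),P_s)\le n^{-H/3}$.
\item[(b)] If $W_1(Q,P_s)\le d^{1/2-\alpha}$, then $\TV(\Dec(Q),X_{s,\beta_n})\le8n^{-3}$.
\end{enumerate}
\end{lemma}
A learner would thus turn a fixed polynomial number of noisy equations into an unlimited supply, from which $s$ is easy to recover.

\section{Finite Sample Analysis When the Activation Is Not Even}
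For scalar features $\psi_1,\dots,\psi_L$, the quadratic discriminators $\psi_a(x_i)\psi_b(x_j)$ measure the distance
\[
\Delta(A,A')=\max_{i\ne j,\ a,b}\big|\E_{P_A}\psi_a(x_i)\psi_b(x_j)-\E_{P_{A'}}\psi_a(x_i)\psi_b(x_j)\big|.
\]

\begin{theorem}\label{thm:easy}
Suppose that $\phi$ is not even, and that it is a polynomial, or piecewise linear with finitely many pieces, or monotone and Lipschitz. There are polynomial or piecewise linear features $\psi_1,\dots,\psi_L$ and constants $C,c>0$, depending only on $\phi$, such that
\[
W_1(P_A,P_{A'})\le Cd^{5/4}\Delta(A,A')^c\qquad\text{for all }d\ge2\text{ and }A,A'\in\Acal_d.
\]
Moreover, Algorithm~\ref{alg} learns with error $\epsilon$ using $\mathrm{poly}(d,1/\epsilon)$ time and samples, and outputs a matrix in $\Acal_d$.
\end{theorem}

Efficient parameter recovery is impossible in this generality. For $\phi(t)=\max(t-1,0)$, two neurons with correlation near $-1$ are almost never active together. We therefore measure correlations on a scale adapted to $\phi$. For standard Gaussians $g,g'$ with correlation $\rho$, let
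\[
\omega(\rho)=\E|\phi'(g)\phi'(g')|,\qquad\Omega(\rho)=\int_0^\rho\omega,\qquad\kappa_{ab}(\rho)=\E\,\psi_a(\phi(g))\psi_b(\phi(g')).
\]
The function $\Omega$ is nondecreasing, and it is Lipschitz because $\omega\le\E\phi'(g)^2$.

\begin{lemma}\label{lem:interp}
If $|\Omega((AA^\top)_{ij})-\Omega((A'A'^\top)_{ij})|\le\xi$ for all $i,j$, then $W_1(P_A,P_{A'})\le2d^{5/4}\sqrt\xi$.
\end{lemma}

\begin{lemma}\label{lem:modulus}
For $\phi$ as in Theorem~\ref{thm:easy}, there are finitely many features and $C,c>0$ such that $|\Omega(\rho)-\Omega(\rho')|\le C\|\kappa(\rho)-\kappa(\rho')\|_\infty^c$ for all $\rho,\rho'\in[-1,1]$.
\end{lemma}

\begin{algorithm}[ht]
\caption{Learning from quadratic discriminators}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} samples from $P_{A^*}$ and an accuracy $\xi$.
\STATE For each $i<j$, compute the empirical means of all $\psi_a(x_i)\psi_b(x_j)$.
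\STATE By grid search, find $\hat\rho_{ij}$ for which $\kappa(\hat\rho_{ij})$ best fits these means.
\STATE Find $\Sigma\succeq0$ with unit diagonal and $|\Omega(\Sigma_{ij})-\Omega(\hat\rho_{ij})|\le3\xi$. Each constraint is an interval for $\Sigma_{ij}$.
\STATE {\bf Output:} $\Sigma^{1/2}$.
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:dich}
Let $\phi$ be a polynomial, or piecewise linear with finitely many pieces. Under Assumptions~\ref{as:lwe} and~\ref{as:xor}, the following are equivalent.
\begin{enumerate}
\item[(i)] $\phi$ is not even.
\item[(ii)] Whenever $W_1(P_A,P_{A'})\ge\epsilon$ with $\epsilon\le1$, some $[-1,1]$-valued circuit of size $\mathrm{poly}(d/\epsilon)$ separates their means by $1/\mathrm{poly}(d/\epsilon)$.
\item[(iii)] The family $\{P_A\}$ can be learned with error $\epsilon$ in time $\mathrm{poly}(d,1/\epsilon)$.
\end{enumerate}
\end{corollary}

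\section{Conclusion}
A single layer already makes discrimination and learning intractable. For polynomial and piecewise linear activations, under the two stated assumptions, this happens exactly when the activation is even.

The results have limits. Our hard weights are specially constructed and ill-conditioned, and the polynomial exponents are large. The distance $d^{1/2-\alpha}$ comes from repeating coordinates, and we do not prove hardness at error $c\sqrt d$. Our learner uses a semidefinite program. We leave open whether gradient descent-ascent succeeds for every activation in Theorem~\ref{thm:easy}.

\appendix
\section{Omitted Proof for Changing the Activation}
\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Let $\lambda=n^{-2C_0-3}$, $\bar\lambda=\sqrt{1-\lambda^2}$ and $R=n\lambda^{-8}$. For each $i\in[D]$, put $y=Y_i/v_i$. For each $\varsigma=\pm1$, create $R$ pairs of outputs
\[
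\big(\phi(\lambda y+\bar\lambda g),\ \phi(\varsigma\lambda y+\bar\lambda g')\big).
\]
Every pair uses fresh standard Gaussians $g,g'$ with correlation $1/2$. This gives $D'=4RD$ outputs, whose arguments are jointly Gaussian with unit variance. Repeat each output at least $\lfloor d/D'\rfloor$ times to fill $d$ coordinates. This defines $A(Y)$.

Negating $(y,g,g')$ leaves a pair unchanged, so its conditional law given $Y$ depends only on $|y|$. The map $\Lift$ runs the construction with $|y|$ in place of $y$. This proves (a).

For (b), let $f=\tanh\circ\phi$, which is bounded, even and non-constant. Set
\[
\Gamma(a,b,t)=\E f(a+tg)f(b+tg').
\]
Differentiating the Gaussian density shows that every derivative of $\Gamma$ is bounded on $\R^2\times[1/2,1]$. The standard bivariate density $\gamma_\rho$ with correlation $\rho$ satisfies $\partial_1\partial_2\gamma_\rho=\partial_\rho\gamma_\rho$. Also $\int f(t)f(t')\gamma_\rho(t,t')\,dt\,dt'=\sum_j\hat f_j^2\rho^j$, where $\hat f_j$ are the Hermite coefficients. Hence
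\[
c_f:=\partial_a\partial_b\Gamma(0,0,1)=\sum_{j\ge1}j\,2^{1-j}\hat f_j^2>0.
\]
Since $\Gamma(-a,-b,t)=\Gamma(a,b,t)$, Taylor expansion gives
\[
\Gamma(\lambda y,\lambda y,\bar\lambda)-\Gamma(\lambda y,-\lambda y,\bar\lambda)=2c_f\lambda^2y^2+O\big(\lambda^4(1+y^4)\big).
\]

The map $\Read$ first averages the copies of each output and applies $\tanh$. It estimates the two values of $\Gamma$ by averaging products over the $R$ pairs. It divides their difference by $2c_f\lambda^2$, takes the square root of the positive part, and multiplies by $v_i$. The constant $c_f$ is a two-dimensional integral, which can be computed within $\lambda^4$ in polynomial time.

Couple $\hat x$ optimally with the true output $x$, and through $x$ with $Y$. With probability $1-e^{-\Omega(n)}$, every $|y|$ is at most $n$ and, by Hoeffding's inequality, all empirical means computed from $x$ are accurate within $\lambda^4$. By Markov's inequality, $\|\hat x-x\|\le2n^3d^{1/2-\alpha}$ with probability at least $1-n^{-3}/2$. In that case each average of copies moves by at most $2n^3\sqrt{2D'}\,d^{-\alpha}$. This is below $\lambda^4$ when $C_1$ is large.

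On these events $y^2$ is estimated within $O(\lambda^2n^4)$. Thus $|Y_i|$ is estimated within $O(\lambda n^{2+C_0})\le n^{-C_0}$.
\end{proof}

\section{Omitted Proof for Indistinguishability}
\begin{proof}[Proof of Theorem~\ref{thm:disc}]
Use the parameters of Section~\ref{sec:disc}, and let $\zeta=\delta/m=n^{-406}$. The vectors $Y_\pm$ have at most $n^6$ coordinates and the same standard deviations, all in $[1,2n]$. Apply Lemma~\ref{lem:transfer} with $C_0=406$ and $n=\lfloor d^{1/C_1}\rfloor$.

\emph{Step 1: the dependence on $s$.} Let $b_i$ be the bit of link $i$. Put $t_i=\sigma_2^{(i)}\sigma_1^{(i+1)}$ for $i<n$, and $t_n=s\sigma_2^{(n)}\sigma_1^{(1)}$. The outputs are functions of $t$ and of the data $(|q_j|)_j$, $\bar W$, $|u|$ of each link.

Negating all Gaussian variables of one link preserves these data and its bit. So, conditionally on all these data and bits, the signs $\sigma_1^{(i)}$ are independent and uniform. Therefore $t$ is uniform subject to
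\begin{equation}\label{eq:ring}
\prod_it_i=s\prod_ib_i.
\end{equation}
The $|q_j|$ are independent of the visible vectors, signs and noise. It follows that $|Y_s|$ can be sampled efficiently, without knowing $s$, from
\[
T_s=\Big((\bar W^{(i)},u^{(i)})_{i\le n},\ s\prod_ib_i\Big).
\]

\emph{Step 2: the laws are far apart.} We decode $s$, inefficiently, from any entrywise $\zeta$-approximation of $|Y_s|$. With probability $1-o(1)$, all hub variables exceed $3\zeta$ in magnitude and all noise coordinates satisfy $|g_l|\le m-2$. The sign test then gives $t$ exactly and each $\bar W$ within $\zeta$.

For each link, search for $\sigma'\in\{\pm1\}^m$ such that the approximate values of $|\bar W\sigma'|$ and $|u|$ agree within $m\delta$ in every coordinate. The true $\sigma$ passes, because $(m+1)\zeta+(m-2)\delta\le m\delta$. Any passing $\sigma'$ satisfies $\big\||\bar W\sigma'|-|\bar W\sigma|\big\|_\infty\le2m\delta$.

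Suppose that a passing $\sigma'$ differs from $\sigma$ exactly on a nonempty proper set $J$. By \eqref{eq:min},
\[
\min\Big(\Big|\sum_{j\in J}w_{jl}\Big|,\ \Big|\sum_{j\notin J}w_{jl}\Big|\Big)\le m\delta\qquad\text{for all }l\le r.
\]
Both sums are Gaussian with variance at least one, and different $l$ are independent. For fixed $J$, this event has probability at most $(2m\delta)^r\le m^{-200r}\le m^{200}2^{-2m}$. A union bound over $J$ and the links shows that, with probability $1-o(1)$, every passing vector is $\pm\sigma$. We then know all the $b_i$, and \eqref{eq:ring} gives $s$.

Compose this decoder with $\Read$. By Lemma~\ref{lem:transfer}(b), it returns $s$ with probability $1-o(1)$ on every law within $d^{1/2-\alpha}$ of $P_{A_s}$. Both distance claims follow.

\emph{Step 3: changing the visible matrix.} Let $B=m^3$, let $p$ be the least prime above $n^{406}$, and let $\gamma$ be the standard Gaussian density. For an entry $\xi$ of $\bar W$, consider the cell of the grid $B^{-1}\Z$ that contains it. Mark the entry with probability $\inf_{\rm cell}\gamma/\gamma(\xi)$. A marked entry is conditionally uniform in its cell. Summing the oscillation of $\gamma$ over all cells shows that an entry is unmarked with probability at most $2\gamma(0)/B<1/B$.

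Let $K=\lfloor B\bar W\rfloor$ entrywise. Let $\mathcal E$ be the event that all entries are marked and $\max|K_{lj}|\le m^4$. It has probability $1-o(1)$. On $\mathcal E$ we may resample
\[
\bar W=\frac1B\Big(K+\frac{G+V}{p}\Big)
\]
without changing its law. Here $G$ is uniform on $\{0,\dots,p-1\}^{r\times m}$ and $V$ is uniform on $[0,1)^{r\times m}$. Afterwards we draw $\sigma$ and $g$, and form $u$.

In the \emph{lossy} experiment we instead take $G=SU+E\bmod p$, independently for each link. Here $S\in\Z_p^{r\times n}$ and $U\in\Z_p^{n\times m}$ are uniform, and $E$ has rounded $N(0,n)$ entries. By Assumption~\ref{as:lwe} and a hybrid argument over the $nr$ rows, the real and lossy versions of $T_s$ are computationally indistinguishable.

\emph{Step 4: lossy links hide their bits.} Consider one lossy link. Condition on $\mathcal E$ and on $\max|E_{lj}|\le m$. This event has probability $1-o(1)$, is independent of $(\sigma,g)$, and is invariant under permuting columns. The integer matrix $Z=pK+G-E$ satisfies $Z\equiv SU\pmod p$, and
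\[
u=\frac{Z\sigma}{pB}+\delta g+\frac{(E+V)\sigma}{pB}.
\]
The last term has norm at most $1/p\le\delta/m$. Dropping it changes the joint law of $u$, $\sigma$ and the matrices by at most $1/m$ in total variation.

Let $\mathcal R$ denote all the randomness used to build $\bar W$. Given $\mathcal R$, the vector $Z\sigma$ has at most $p^n$ residues modulo $p$, and its entries are bounded by $2pm^5$. It therefore takes at most $p^n(4m^5+1)^r\le2^{0.07m}$ values.

The signs $\sigma_1\sigma_j$ for $j\ge2$ are independent, so their mutual informations with $Z\sigma$, given $\mathcal R$, sum to at most $0.07m\ln2$ nats. These terms are equal by exchangeability of the columns. Hence
\[
I(\sigma_1\sigma_2;Z\sigma\mid\mathcal R)\le0.05.
\]
Pinsker's inequality gives $\E\big|\E[\sigma_1\sigma_2\mid\mathcal R,Z\sigma]\big|\le\sqrt{0.1}$. Restoring the dropped term and removing the conditioning, we get
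\[
\E\big|\E[\sigma_1\sigma_2\mid\bar W,u]\big|\le\sqrt{0.1}+o(1)\le\tfrac12.
\]
The links are independent, so in the lossy experiment
\[
\TV(T_+,T_-)=\prod_{i=1}^n\E\big|\E[b_i\mid\bar W^{(i)},u^{(i)}]\big|\le2^{-n}.
\]
By Step 3, the real $T_+$ and $T_-$ are computationally indistinguishable. By Step 1 and Lemma~\ref{lem:transfer}(a), so are $P_{A_+}$ and $P_{A_-}$.
\end{proof}

\section{Omitted Proofs for Hardness of Learning}\label{app:learn}
\subsection{Analysis of the Switch}
\begin{claim}\label{cl:smooth}
Let $r_1,\dots,r_m$ be magnitudes of independent standard Gaussians. Given $r$, let $f_r$ be the density of $\sum_i\sigma_ir_i+\delta g$, where the $\sigma_i$ are independent uniform signs and $g\sim N(0,1)$. Then $\E\|f_r'\|_1\le2\sqrt m$.
\end{claim}
\begin{proof}
We have $\E\cos^2(r_i\xi)=(1+e^{-2\xi^2})/2$, which is at most $0.57$ for $|\xi|\ge1$. Our parameters satisfy $0.57^m\le\delta^3$. By Plancherel's identity,
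\[
\E\|f_r'\|_2^2=\frac1{2\pi}\int\xi^2e^{-\delta^2\xi^2}\Big(\frac{1+e^{-2\xi^2}}2\Big)^md\xi\le\frac1{2\pi}\Big(\frac23+0.57^m\delta^{-3}\Big)\le\frac12.
\]
Put $R=1+\sum_ir_i$. Outside $[-R,R]$ we are at distance at least one from the center of every Gaussian in the mixture $f_r$. The integral of $|f_r'|$ there is at most $2\gamma(1/\delta)/\delta\le1$. By Cauchy--Schwarz, the expected integral over $[-R,R]$ is at most $(2\,\E R\cdot\E\|f_r'\|_2^2)^{1/2}\le\sqrt{m+1}$. Finally, $1+\sqrt{m+1}\le2\sqrt m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:switch}]
For (a), negate $w$ and all Gaussian variables of the switch.

For (b), let $O_v$ denote the outputs in the subtree of $v$. These include $|y_v|$. For a gate of height $h$, let $\mu$ be the law of $(O_v,y_v)$ and $\tilde\mu$ the law of $(O_v,-y_v)$. Write $\mu^\pm=(\mu\pm\tilde\mu)/2$ and
\[
\theta_h=\TV(\mu,\tilde\mu)=\|\mu^-\|,
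\]
where $\|\cdot\|$ is the total mass of the absolute value of a signed measure. Call a node \emph{blank} if its value is standard Gaussian and its sign is independent of its subtree's outputs. A node with law $\mu^+$ is blank.

We first prove the following statement.
\begin{quote}
$(*)$ If a gate $v$ has $m$ independent blank children, and the data of its other children are fixed, then $\TV\big((O_v,y_v),(O_v,-y_v)\big)\le\eta:=2\sqrt m\,n^{-2}$.
\end{quote}
Since $y_v$ is symmetric, the second law is obtained from the first by replacing $n^{-2}y_v$ with $-n^{-2}y_v$ inside the gate's output. Condition on $y_v$ and on the outputs of the blank children. Before taking absolute values, the two conditional densities are translates of $f_r$ at distance $2n^{-2}|y_v|$. Their total variation distance is at most $n^{-2}|y_v|\|f_r'\|_1$. Claim~\ref{cl:smooth} now gives $(*)$.

Consider a gate of height $0$. Since $w\notin S_j$, at least $m$ of the $M$ lines make an angle of at most $\pi m/(M-1)$ with the line through $w$. The corresponding leaves have means of size at most $4mn^{-2}$. Setting these means to zero makes the leaves blank and changes the law by at most $2m^2n^{-2}$. Hence $\theta_0\le4m^2n^{-2}+\eta\le1/n$.

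Now consider a gate of height $h+1$, and suppose that $\theta_h\le1/n$. Its children have joint law $(\mu^++\mu^-)^{\otimes(m+1)}$. Applying the gate and then taking the odd part in $y_v$ is a linear map on signed measures, of norm at most one. Expand the product into three kinds of terms.
\begin{itemize}
\item The term with no factor $\mu^-$ maps to zero. Under it we may negate $y_v$, $g_v$ and all the children's values, keeping all outputs fixed, without changing the law.
\item Each of the $m+1$ terms with one factor $\mu^-$ maps to a measure of norm at most $\eta\theta_h$. This follows by integrating $(*)$ against $|\mu^-|$.
\item The remaining terms have total norm at most $(1+\theta_h)^{m+1}-1-(m+1)\theta_h\le(m+1)^2\theta_h^2$.
\end{itemize}
Therefore
\[
\theta_{h+1}\le\theta_h\big((m+1)\eta+(m+1)^2/n\big)\le\theta_h/\sqrt n,
\]
and (b) follows by induction.

For (c), there are at most $2n$ gates, and each $Z_v$ is Gaussian with variance at least one. With probability at least $1-5n^{-4}$, every gate has $|Z_v|,|y_v|\ge n^{-5}$ and all noise variables have magnitude at most $n$. Assume this event.

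The $M$ lines avoid $S_j$, so $|\langle\nu_l,w\rangle|\ge n^{-5}$ for all $l$. Each leaf thus has a mean of size at least $n^2$, and its sign is that of $\langle\nu_l,w\rangle$. We can compute this sign from the approximation of $w$.

Proceed up the tree. Once the signs of the children of $v$ are known, we know $Z_v$ within $Mn^{-19}=n^{-9}$. The gate's output gives $|Z_v+n^{-2}y_v|$ within $2n^{-8}$. Since $\min(|Z_v|,n^{-2}|y_v|)\ge n^{-7}$, the sign test returns $\sgn y_v$.
\end{proof}

\subsection{Encoding and Decoding Equations}
\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Let $\sigma_i=\sgn q_i$ and $e=\sigma_1\sigma_{k+1}$. Let $a_i$ be the index of the sector containing $w_i$, or equivalently $\bar w_i$. Then $a$ is uniform, and $e$ is independent of $a$ with mean $\beta_n$.

Condition on $V=(\bar w_1,\dots,\bar w_k,|q_1|,\dots,|q_{k+1}|)$. The signs $\sigma_1,\dots,\sigma_k,e$ are independent and the first $k$ are uniform. The bivariate Gaussian density gives
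\[
\beta(V):=\E[e\mid V]=\tanh\frac{|q_1q_{k+1}|}{n(1-n^{-2})}.
\]
Let $Q_{ij}(t)$ be the law of $\big(O,\big|y+t|q_{i+1}|\big|\big)$ for a switch for $S_j$ with control $\bar w_i$. Condition also on the signs. By Lemma~\ref{lem:switch}(a), the blocks of outputs indexed by $(i,j)$ are independent with laws $Q_{ij}(t_{ij})$, where $t_{ij}=s_{ij}\sigma_i\sigma_{i+1}$. All other outputs are functions of $V$. We use two facts.
\begin{itemize}
\item If $j\ne a_i$ and $\|w_i\|\le n$, then $\TV(Q_{ij}(1),Q_{ij}(-1))\le n^{-H/2}$ by Lemma~\ref{lem:switch}(b).
\item Given $V$ and $e$, the vector $(t_{i,a_i})_{i\le k}$ is uniform subject to having product $e\chi_s(a)$.
\end{itemize}

(a) On input $(a,b)$, the encoder samples $V$ conditionally on the sectors $a$. It draws a sign $e'$ of mean $\min(1,\beta(V)/\beta_0)$, and then uniform signs $t_1,\dots,t_k$ with product $be'$. It samples block $(i,a_i)$ from $Q_{i,a_i}(t_i)$ and every other block from $Q_{ij}(1)$. It adds the outputs determined by $V$ and applies $\Lift$.

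When $\beta(V)\le\beta_0$, the sign $be'$ has the same conditional law as $e\chi_s(a)$. By the two facts, the total variation error is at most
\[
kNn^{-H/2}+\Pr\big[\max_i\|w_i\|>n\big]+\Pr[\beta(V)>\beta_0]\le n^{2-H/2}+e^{-\Omega(n)}\le n^{-H/3}.
\]

(b) The decoder first applies $\Read$. Except with probability $n^{-3}$, this gives $|Y_s|$ within $n^{-19}$. We need three more events.
\begin{itemize}
\item All hub variables and $q_{k+1}$ have magnitude at least $n^{-5}$. This fails with probability at most $n^{-3}$.
\item Every $w_i$ is at least $n^{-5}$ from each of the $N$ boundary lines. This fails with probability at most $kNn^{-5}\le n^{-3}$.
\item The event of Lemma~\ref{lem:switch}(c) holds for each switch $(i,a_i)$, viewed with control $\bar w_i$ and root value $\sigma_iy_{i,a_i}$. Given the previous event, this fails with probability at most $5n^{-3}$.
\end{itemize}
On these events, the sign test recovers each $\bar w_i$ within $n^{-19}$, and hence $a_i$. The switch gives the sign of $\sigma_iy_{i,a_i}$. One more sign test gives $t_{i,a_i}$. The decoder returns $(a,\prod_it_{i,a_i})=(a,e\chi_s(a))$, and the latter pair has law $X_{s,\beta_n}$.
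\end{proof}

\subsection{Proof of Theorem~\ref{thm:learn}}
\begin{proof}[Proof of (a)]
Take $n=\lfloor d^{1/C_1}\rfloor$, $k=n$, $N=2$ and $\beta_0=1/2$. Restrict to secrets with $s_{i1}=1$ for all $i$. The $2^n$ functions $\chi_s$ are then orthonormal. For distinct secrets, $\TV(X_{s,\beta_n},X_{s',\beta_n})=\beta_n/2>16n^{-3}$. By Lemma~\ref{lem:embed}(b), no distribution is a correct output for two secrets.

Let $\tau=n^{-H/3}$. For a query $F$, write $\E F(\Enc(a,b))=h_0(a)+b\,h_1(a)$, where $|h_1|\le1$. By Lemma~\ref{lem:embed}(a),
\[
|\E_{P_s}F-\E_ah_0|\le\tau+|\E_ah_1\chi_s|.
\]
By Bessel's inequality, the answer $\E_ah_0$ is valid at tolerance $2\tau$ for all but $\tau^{-2}$ secrets.

Fix the learner's randomness and give these answers to its $T$ queries. The answers do not depend on $s$, and they are all valid except for at most $T\tau^{-2}$ secrets. For a uniform secret, the success probability is therefore at most $(T\tau^{-2}+1)2^{-n}$. Success with probability $2/3$ requires $T\ge2^{n/2}$. Since $H=\Theta(\log n/\log\log n)$, the claim follows.
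\end{proof}

\begin{proof}[Proof of (b)]
Suppose that a learner runs in time $d^{C_2}$. Take $\beta_0$ from Assumption~\ref{as:xor}, and take $k$ for $C=C_1C_2+1$. This order of choices is possible because $C_1$ does not depend on $k$. Set $n=N$ and $d=n^{C_1}$, and split the $kN$ unknown signs into $k$ blocks of size $N$.

An equation has one variable in each block with probability at least $k!/k^k$, and such equations have law $X_{s,\beta_0}$. Set aside $n$ equations. With probability $1-o(1)$, the rest contain $d^{C_2}$ of this form. Apply $\Enc$ to them and run the learner. By Lemma~\ref{lem:embed}, with probability $2/3-o(1)$ we obtain a sampler for a law $X'$ with $\TV(X',X_{s,\beta_n})\le8n^{-3}$.

Put $h(a)=N^k\big(X'(a,1)-X'(a,-1)\big)$. Then $\E_a|h(a)-\beta_n\chi_s(a)|\le16n^{-3}$. So $|h(a)-\beta_n\chi_s(a)|\le\beta_n/2$ outside a bad set of density at most $64n^{-2}$. With probability $1-o(1)$, running the sampler $n^{2k+3}$ times estimates every $h(a)$ within $\beta_n/4$. This reveals $\chi_s(a)$ outside the bad set.

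Choose $a$ uniformly, and consider the $k$ axis-parallel lines through it in $[N]^k$. They contain at most $64k/n=o(1)$ bad points in expectation. If they contain none, we obtain $s_{ij}s_{i,a_i}$ for all $i,j$. This leaves $2^k$ candidates, one for each choice of block signs.

Any candidate other than $\pm s$ predicts the wrong parity on a fraction of all $k$-sets that is bounded below in terms of $k$. With probability $1-o(1)$, the candidate that best fits the $n$ reserved equations is therefore $\pm s$. The total time is polynomial for fixed $k$, contradicting Assumption~\ref{as:xor}.
\end{proof}

\section{Omitted Proofs for Activations That Are Not Even}
\subsection{From Pairs of Coordinates to the Joint Distribution}
\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Let $F$ be $1$-Lipschitz, and let $F_\lambda$ be its convolution with $N(0,\lambda^2I)$. Then $|F-F_\lambda|\le\lambda\sqrt d$ and $|\partial_i\partial_jF_\lambda|\le1/\lambda$.

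Put $\Sigma=AA^\top$ and $\Sigma'=A'A'^\top$, and let $y\sim N(0,(1-t)\Sigma+t\Sigma')$. The diagonals agree, so Gaussian interpolation gives
\[
\frac{d}{dt}\E F_\lambda(\phi(y))=\sum_{i<j}(\Sigma'_{ij}-\Sigma_{ij})\,\E\big[\partial_i\partial_jF_\lambda(\phi(y))\,\phi'(y_i)\phi'(y_j)\big].
\]
For nonsmooth $\phi$, the integrated identity follows by mollification and dominated convergence, since every $y_i$ is standard Gaussian. The integral over $t\in[0,1]$ of term $(i,j)$ is at most $|\Omega(\Sigma'_{ij})-\Omega(\Sigma_{ij})|/\lambda$ in absolute value. Hence $W_1\le2\lambda\sqrt d+d^2\xi/(2\lambda)$. Optimizing over $\lambda$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:modulus}}
For features $\psi,\tilde\psi$, write $K(\rho)=\E\,\psi(\phi(g))\tilde\psi(\phi(g'))$. Hermite expansion shows that $K$ is continuously differentiable on $[-1,1]$, with
\begin{equation}\label{eq:price}
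K'(\rho)=\E\,(\psi\circ\phi)'(g)\,(\tilde\psi\circ\phi)'(g').
\end{equation}

\textbf{Monotone activations.} The identity feature has $K'=\omega$, which proves the lemma.

\textbf{Polynomial activations.} Let $\phi$ have degree $\ell$ and leading coefficient $c_\ell$. The feature $x^a$ gives the polynomial $K_a(\rho)=\E(\phi(g)\phi(g'))^a$. Express $g,g'$ through a standard Gaussian $z\in\R^2$ so that $gg'=\frac{1+\rho}2z_1^2-\frac{1-\rho}2z_2^2$, and substitute $z=\sqrt a\,v$. As $a\to\infty$,
\[
a^{-\ell}\phi(g)\phi(g')e^{-\|v\|^2/2}\ \longrightarrow\ c_\ell^2\Big(\frac{1+\rho}2v_1^2-\frac{1-\rho}2v_2^2\Big)^\ell e^{-\|v\|^2/2}
\]
uniformly in $v$, with a common integrable bound. The $L^a(dv)$ norms thus converge to the supremum norm of the limit. Along even $a$, this says that
\[
a^{-\ell}K_a(\rho)^{1/a}\longrightarrow c_\ell^2\big(\ell(1+|\rho|)/e\big)^\ell.
\]
So the values $K_a(\rho)$ determine $|\rho|$. Since $\phi$ is not even,
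\[
K_1(\rho)-K_1(-\rho)=2\sum_{j\text{ odd}}\hat\phi_j^2\rho^j\ne0\qquad\text{for }\rho\ne0,
\]
and so they determine $\rho$.

By Hilbert's basis theorem, finitely many of the polynomials $K_a(\rho)-K_a(\rho')$ already have the diagonal as their common zero set in $[-1,1]^2$. We now use the \L{}ojasiewicz inequality \cite[Corollary~2.6.7]{bcr}. It states that if $F,G$ are continuous semialgebraic functions on a compact semialgebraic set and $G$ vanishes wherever $F$ does, then $|G|\le C|F|^c$ for some $C,c>0$. This gives $|\rho-\rho'|\le C\|\kappa(\rho)-\kappa(\rho')\|_\infty^c$. The lemma follows because $\Omega$ is Lipschitz.

\textbf{Piecewise linear activations.} Let $\Pi_\rho$ be the law of $(\phi(g),\phi(g'))$.

\emph{Step 1: an unpaired branch.} Remove from $\R$ the finitely many values that $\phi$ takes at breakpoints. On each remaining open interval $J$, the inverse of $\phi$ consists of finitely many non-constant affine branches $T_a$.

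Suppose that on every $J$ the set of branches were closed under negation. Then $\phi(t)=\phi(-t)$ at all but finitely many $t$ where $\phi'(t)\ne0$ or $\phi'(-t)\ne0$. So $\phi(t)-\phi(-t)$ would have derivative zero almost everywhere, and $\phi$ would be even. We may therefore fix $J$ and a branch $T_1$ such that $-T_1$ is not a branch.

\emph{Step 2: the laws $\Pi_\rho$ are distinct.} For $|\rho|<1$, the density of $\Pi_\rho$ on $J\times J$ is
\[
f_\rho(x,x')=\sum_{a,b}|T_a'T_b'|\,\gamma_\rho(T_a(x),T_b(x')).
\]
Each summand extends to a Gaussian density on $\R^2$, whose marginals determine $T_a$ and $T_b$ up to sign. The $(1,1)$ summand is thus the only one with its marginals, and its correlation is $\rho$.

Distinct Gaussian densities are linearly independent over the polynomials, as one sees by comparing growth rates along a generic line. By analyticity, $\partial_\rho f_\rho$ is not identically zero on $J\times J$. Likewise $f_\rho\ne f_{\rho'}$ there when $\rho\ne\rho'$.

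The laws $\Pi_{\pm1}$ are supported on polygonal curves, so they differ from every $\Pi_\rho$ with $|\rho|<1$. They differ from each other because $\phi$ is not even. Products of tent functions therefore separate any two of the laws $\Pi_\rho$.

\emph{Step 3: a local bound.} We show that for each $\rho_0\in[-1,1]$ there are piecewise linear $\psi,\tilde\psi$ with $K'\ge c\,\omega$ near $\rho_0$. Since $\omega$ is bounded and we may negate $\psi$, this holds whenever $K'(\rho_0)\ne0$.

For $|\rho_0|<1$, Step 2 provides tent functions supported in $J$ with $K'(\rho_0)\ne0$. For $\rho_0=1$, the identity features give $K'(1)=\E\phi'(g)^2>0$. For $\rho_0=-1$, we use ramps with $\psi'=1_I$ and $\tilde\psi'=1_{I'}$, where $I,I'$ are open intervals. There are two cases.

\emph{Case A: $\phi'(t)\phi'(-t)\ne0$ on an interval.} The polygonal curve $t\mapsto(\phi(t),\phi(-t))$ has a segment that is neither horizontal nor vertical. Choose a small rectangle $I\times I'$ around a generic point of this segment, so that it meets the curve only within the segment's line. The velocity $(\phi'(t),-\phi'(-t))$ is parallel to that line whenever the curve is in the rectangle. So at $\rho=-1$ the integrand of \eqref{eq:price} has one sign, and it is nonzero with positive probability. Thus $K'(-1)\ne0$.

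\emph{Case B: $\phi'(t)\phi'(-t)=0$ almost everywhere.} Consider the finitely many rectangles $B=B_1\times B_2$, where $B_1,B_2$ are closed linear pieces of $\phi$ with nonzero slope. Their interiors avoid the line $t+t'=0$. Each therefore has a corner $(t_B,t_B')$, its \emph{tip}, such that on $B$
\[
|t+t'|=|t_B+t_B'|+|t-t_B|+|t'-t_B'|,\qquad(t-t_B)(t'-t_B')\ge0.
\]
Let $h_0$ be the smallest value of $|t_B+t_B'|$, attained by $B^*$. Let $(x_0,x_0')$ be the image under $\phi$ of the tip of $B^*$. Let $I\times I'$ be the image of a small open square in $B^*$ with a corner at that tip.

If the tip of $B$ maps to $(x_0,x_0')$, then in the interior of $B$
\[
\phi'(t)\phi'(t')=\frac{(\phi(t)-x_0)(\phi(t')-x_0')}{(t-t_B)(t'-t_B')}.
\]
The denominator is positive and the numerator has a fixed sign on $I\times I'$. All these rectangles thus contribute to \eqref{eq:price} with the same sign, which we take to be positive. In every other $B$, the preimage of $I\times I'$ stays away from the tip if the square is small. It then lies in $\{|t+t'|\ge h_0+h_1\}$ for some $h_1>0$. We take $h_1$ smaller than the side of the square.

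Let $\rho\in(-1,0]$. The variables $u=g+g'$ and $v=g-g'$ are independent, and the variance of $v$ lies in $[2,4]$. At level $u$, the section of any $B$ has length at most $2(|u|-h_0)_+$ in the coordinate $v$. Equality holds for the chosen square at the levels within $h_1$ of its tip. Hence
\begin{align*}
\omega(\rho)&\le C\,\E(|u|-h_0)_+,\\
K'(\rho)&\ge c\,\E\big[(|u|-h_0)_+1_{|u|<h_0+h_1}\big]-C\Pr[|u|\ge h_0+h_1].
\end{align*}
As $\rho\to-1$, the variance of $u$ tends to zero. Gaussian tail bounds then show that $\Pr[|u|\ge h_0+h_1]$ and $\E[|u|1_{|u|\ge h_0+h_1}]$ are both $o\big(\E(|u|-h_0)_+\big)$. Thus $K'\ge c'\omega$ near $-1$.

\emph{Step 4: compactness.} Cover $[-1,1]$ by finitely many of the neighborhoods from Step 3, and let $\eta>0$ be a Lebesgue number of the cover. Integrating $K'\ge c\,\omega$ proves the lemma, with exponent one, when $|\rho-\rho'|<\eta$. The set of pairs with $|\rho-\rho'|\ge\eta$ is compact. By Step 2 and continuity, finitely many more features make $\|\kappa(\rho)-\kappa(\rho')\|_\infty$ bounded away from zero on it. Since $\Omega$ is bounded, the lemma follows. \qed

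\subsection{Proofs of Theorem~\ref{thm:easy} and Corollary~\ref{cor:dich}}
\begin{proof}[Proof of Theorem~\ref{thm:easy}]
The inequality follows from Lemmas~\ref{lem:interp} and~\ref{lem:modulus}.

For the algorithm, let $\epsilon\le1$, $\Sigma^*=A^*A^{*\top}$ and $\xi=\epsilon^2/(16d^{5/2})$. The products of features have bounded variance. By Chebyshev's inequality, $O(d^2/\eta^2)$ samples estimate all their means within $\eta$ with probability at least $2/3$. The map $\kappa$ is Lipschitz, so a grid of spacing $\eta$ gives $\|\kappa(\hat\rho_{ij})-\kappa(\Sigma^*_{ij})\|_\infty=O(\eta)$. By Lemma~\ref{lem:modulus}, a choice of $\eta$ polynomially small in $\xi$ ensures
\[
|\Omega(\hat\rho_{ij})-\Omega(\Sigma^*_{ij})|\le\xi.
\]

Both $\kappa$ and $\Omega$ are integrals of fixed dimension, and can be computed to inverse polynomial accuracy in polynomial time. We can therefore compute an interval $I_{ij}$ that contains every $\rho$ with $|\Omega(\rho)-\Omega(\hat\rho_{ij})|\le2\xi$, and on which this difference is at most $3\xi$.

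Consider the convex set of correlation matrices with $\Sigma_{ij}\in I_{ij}$. Since $\Omega$ is Lipschitz, for a small constant $c$ it contains the ball of radius $c\xi/2$ around $(1-c\xi)\Sigma^*+c\xi I$. The ball is taken in Frobenius norm among symmetric matrices with unit diagonal. The ellipsoid method thus finds a feasible $\Sigma$ in polynomial time. It satisfies $|\Omega(\Sigma_{ij})-\Omega(\Sigma^*_{ij})|\le4\xi$, and Lemma~\ref{lem:interp} bounds the error by $\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dich}]
Assume (i). Theorem~\ref{thm:easy} gives (iii). It also gives a product of two features whose means differ by at least $\eta=1/\mathrm{poly}(d/\epsilon)$. This product has bounded second moment, so clipping it at $C/\eta$ changes each mean by at most $\eta/4$. Rescaling gives (ii). If (i) fails, then Theorem~\ref{thm:disc} rules out (ii) and Theorem~\ref{thm:learn} rules out (iii).
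\end{proof}

\end{document}
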